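\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hV}{\widehat{V}}
\renewcommand{\phi}{\varphi}

\title{Error Compounding in Least Squares Monte Carlo for Value-at-Risk Recursions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multi-period cost-of-capital valuation applies a conditional Value-at-Risk at every date, and a quantile can turn a root-mean-square error $\eps$ into an error of order $\eps^{2/3}$. We ask whether this loss is repeated at every step of the Least Squares Monte Carlo (LSM) algorithm. Under a margin condition at the quantile, there is no loss at a date where the difference between the next liability and the capital requirement has a bounded density given the \emph{next} state. If $m$ dates fail this test, the error of LSM with exact projections is $O(a^{(2/3)^m})$, where $a$ is the approximation error of the basis. The error of any approximate solution is $O(\eps^{2/(2+m)})$, where $\eps$ is its largest one-step root-mean-square residual. For positive Gaussian autoregressions of order $k$, with uniformly increasing Lipschitz cash flows and horizon $T$, we have $m=\min(k,T-1)$, and suitably chosen bases attain both exponents. When the cash flow is the norm of a Gaussian random walk, the worst-case exponent of $a$ is $2/3$ in dimension two or more, but $(2/3)(5/6)^{T-2}$ in dimension one.
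\end{abstract}

{\bf keywords:} least-squares regression, Value-at-Risk, multi-period valuation, error propagation, rates of convergence

\section{Introduction}

In cost-of-capital valuation, the value of an insurance liability is determined backwards in time by the capital that must be held over each period and by the return that its provider requires (\cite{Moehr}, \cite{ELL}). The resulting recursion can seldom be solved explicitly. Engsner \cite{Engsner} approximates it by the Least Squares Monte Carlo (LSM) algorithm known from optimal stopping (\cite{LS}, \cite{TvR}), proves consistency, and assesses the output by out-of-sample mean-square errors. For capital requirements given by Value-at-Risk, that analysis gives no rate, because quantiles are not Lipschitz in the norm that least squares controls.

To state our question, let $(S_t)_{t=0}^T$ be a Markov chain, let the cash flow $L_t$ be a function of $S_t$, and consider
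\begin{align}\label{eq:rec}
V_t=R_t-\frac{\E[(R_t-Y_{t+1})^+\mid S_t]}{1+\eta_t},\qquad Y_{t+1}=L_{t+1}+V_{t+1},\qquad V_T=0,
\end{align}
where the capital requirement $R_t$ is a conditional quantile of $Y_{t+1}$. Suppose that $Y_{t+1}$ has a positive continuous density and is overestimated by $h$ on the event $\{|Y_{t+1}-R_t|\le h\}$. This perturbation has $L^2$ norm of order $h^{3/2}$, and it moves the quantile by $h$. Thus one quantile can raise an error to the power $2/3$. The algorithm alternates quantiles and regressions $T-1$ times. \emph{Does the loss compound?}

The answer depends on the chain run backwards. We call a date $t$ \emph{hidden} if the probability of $\{|Y_{t+1}-R_t|\le h\}$ given $S_{t+1}$ is uniformly $O(h)$, and \emph{exposed} otherwise. A regression error at time $t+1$ is a function of $S_{t+1}$, so at a hidden date it cannot concentrate on the outcomes that determine the quantile. Under a margin condition, which holds in all Lipschitz models with Gaussian noise, we prove the following.
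\begin{itemize}
\item At a hidden date the valuation step is Lipschitz in $L^2$ at the true liability (Lemma \ref{lem:step}).
\item With $m$ exposed dates, LSM with exact projections has error $O(a^{(2/3)^m})$ in terms of the approximation error $a$ of the basis. Any approximate solution has error $O(\eps^{2/(2+m)})$ in terms of its one-step residual $\eps$ (Theorem \ref{thm:upper}).
\item For the models in Table \ref{tab}, the listed exponents are exact in the worst case over bases (Theorems \ref{thm:ar} and \ref{thm:walk}).
\end{itemize}
The last row of the table shows that the exponent can decay geometrically with the horizon even for a scalar random walk. It also shows that a second risk factor can remove this decay.

\begin{table}[ht]
\centering
\begin{tabular}{|l|l|l|}
\hline
Gaussian model & Cash flow & Exponent of $a$\\ \hline
positive autoregression, order $1$ & increasing & $2/3$\\
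positive autoregression, order $k$ & increasing & $(2/3)^{\min(k,T-1)}$\\
random walk in $\R^d$, $d\ge2$ & $|S_t|$ & $2/3$\\
random walk in $\R$ & $|S_t|$ & $(2/3)(5/6)^{T-2}$\\ \hline
\end{tabular}
\caption{Worst-case exponents. The precise assumptions are in Section \ref{sec:models}.}\label{tab}
\end{table}

The one-period loss is known. Avikainen \cite[Theorem 3.4]{Avikainen} proves the exponent $p/(p+1)$ for exceedance indicators under $L^p$ perturbations, and shows that it is optimal by shifting a thin layer as above. A version for Value-at-Risk appears in the proof of \cite[Theorem 4.4]{AJ}. Multi-period error bounds are available for optimal stopping (\cite{Egloff}, \cite{Zanger}), risk-neutral control \cite{MS}, coherent risk measures \cite{YHX} and robust control \cite{CKYZ}. These works propagate errors linearly, using a Lipschitz property or a bound on density ratios, which Value-at-Risk lacks in general. We know of no earlier sharp exponents for regression in a recursion of quantiles.

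Section \ref{sec:setup} fixes the notation. Section \ref{sec:rates} states the general bounds, including results that need no margin condition, and Section \ref{sec:models} applies them to Gaussian models. Section \ref{sec:conclusion} concludes. All proofs are in Section \ref{sec:proofs}.

\section{Mathematical setup}\label{sec:setup}

Let $T\ge2$ and let $(S_t)_{t=0}^T$ be a Markov chain in $\R^d$ with $S_0$ constant. Write $\calX_t$ for the space of square-integrable functions of $S_t$, with inner product $\langle\cdot,\cdot\rangle$, and assume that $L_t\in\calX_t$. The symbols $\P_t$ and $\E_t$ denote regular conditional probability and expectation given $S_t$.

We index Value-at-Risk by its confidence level $\alpha\in(0,1)$, so that $\alpha=0.995$ in Solvency II. Given constants $\eta_t\ge0$, put $\nu_t:=1/(1+\eta_t)$ and, for $X\in\calX_{t+1}$,
\begin{align*}
q_{t,\alpha}(X)&:=\min\{x:\P_t(X\le x)\ge\alpha\},\\
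G_t(r,X)&:=r-\nu_t\E_t[(r-X)^+]=(1-\nu_t)r+\nu_t\E_t[X\wedge r],\\
\phi_{t,\alpha}(X)&:=G_t(q_{t,\alpha}(X),X).
\end{align*}
By Chebyshev's inequality, $q_{t,\alpha}$ and $\phi_{t,\alpha}$ map $\calX_{t+1}$ into $\calX_t$. We omit $\alpha$ when it is fixed. In \eqref{eq:rec} we then have $R_t=q_t(Y_{t+1})$ and $V_t=\phi_t(Y_{t+1})$.

The effect at time $t$ of an error $Z\in\calX_{t+1}$ is
\[
\Delta_t(Z):=\phi_t(Y_{t+1}+Z)-V_t .
\]
The function $G_t$ is nondecreasing in both arguments and $1$-Lipschitz in $r$. The map $\Delta_t$ is monotone and commutes with the addition of constants, so
\begin{align}\label{eq:sup}
\|\Delta_t(Z)-\Delta_t(Z')\|_\infty\le\|Z-Z'\|_\infty .
\end{align}
If $Z$ vanishes on an event in $\sigma(S_t)$, then so does $\Delta_t(Z)$.

\begin{definition}\label{def:margin}
The margin condition holds if there is a constant $b>0$ such that, almost surely, for $t\le T-2$ and $0<h\le1$,
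\[
\P_t(Y_{t+1}\le R_t-h)+bh\le\alpha\le\P_t(Y_{t+1}\le R_t+h)-bh .
\]
\end{definition}

A uniform lower bound on the conditional density in a fixed neighbourhood of $R_t$ is sufficient. Nothing is assumed about the distributions of the approximations.

\begin{definition}\label{def:hidden}
A date $t\in\{0,\dots,T-2\}$ is hidden if there is a constant $\Lambda$ such that, for all $h>0$,
\[
\P\big(|Y_{t+1}-R_t|\le h\mid S_{t+1}\big)\le\Lambda h\quad\text{a.s.}
\]
Otherwise it is exposed. The number of exposed dates is denoted by $m$.
\end{definition}

Under the margin condition, a date is exposed if $S_t$ is a function of $S_{t+1}$, since the conditional probability is then the indicator of an event of positive probability. In particular, date $0$ is exposed and $1\le m\le T-1$.

\subsection{The approximation framework}

A \emph{candidate} is a sequence $W=(W_t)_{t=0}^T$ with $W_t\in\calX_t$ and $W_T=0$. Its \emph{residuals} are
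\[
\eps_t(W):=\|W_t-\phi_t(L_{t+1}+W_{t+1})\|_2,\qquad \eps(W):=\max_{t<T}\eps_t(W).
\]
Apart from inner simulation noise, $\eps_t$ is the quantity estimated by the out-of-sample RMSE of the value in \cite{Engsner}.

\emph{Approximation spaces} are finite-dimensional subspaces $\calB_t\subset\calX_t$, $t<T$, that contain the constants. Let $\Pi_t$ be the orthogonal projection onto $\calB_t$. The \emph{approximation error} and the LSM estimate with exact projections are
\[
a:=\max_{t<T}\|V_t-\Pi_tV_t\|_2,\qquad \hV_t:=\Pi_t\phi_t(L_{t+1}+\hV_{t+1}),\quad \hV_T:=0.
\]
The errors $e_t:=\hV_t-V_t$ satisfy
\begin{align}\label{eq:err}
e_t=\Pi_t\Delta_t(e_{t+1})+(\Pi_tV_t-V_t),\qquad e_T=0.
\end{align}

The sampled estimate $\hV^{(M)}_t$ replaces $\Pi_t$ by ordinary least squares on $M$ independent copies of $S_t$, using the solution of least norm if there are several. Samples for different dates are independent. As in the convergence theory of \cite{Engsner}, $\phi_t$ is evaluated exactly at the sampled states.

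A sequence of choices of approximation spaces is \emph{exhaustive} if, for each $t$, the spaces increase and their union is dense in $\calX_t$. Their dimensions may depend on $t$.

\begin{definition}\label{def:exp}
A model has approximation exponent $\gamma$ if there are $c,C>0$ such that
\begin{enumerate}
\item[(i)] $|\hV_0-V_0|\le Ca^\gamma$ for all approximation spaces with $a\le1$, and
\item[(ii)] along some exhaustive sequence, $0<a\to0$ and $|\hV_0-V_0|\ge ca^\gamma$.
\end{enumerate}
It has residual exponent $\gamma$ if $|W_0-V_0|\le C\eps(W)^\gamma$ for all candidates with $\eps(W)\le1$, and (ii) holds with $\eps(\hV)$ in place of $a$.
\end{definition}

Constants $c,C$ may change from line to line. They may depend on the model, including $T$ and $\alpha$, but not on the candidate or the approximation spaces unless this is indicated.

\section{Rates of convergence}\label{sec:rates}

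\subsection{Upper bounds}

For $p\ge2$ let $H_p(x):=\min(|x|^p,x^2)$. The first lemma says that, for small errors, a valuation step costs at most one moment, and that it costs none at a hidden date.

\begin{lemma}\label{lem:step}
Assume the margin condition. Let $t\le T-2$, $p\ge2$ and $Z\in\calX_{t+1}$. The following hold with $C$ depending only on $p$ and $b$.
\begin{enumerate}
\item[(i)] $H_{p+1}(\Delta_t(Z))\le C\,\E_t[H_p(Z)]$ a.s.
\item[(ii)] Suppose that $A\in\sigma(S_t)$ and $\Lambda\ge1$ satisfy
\[
\P\big(A\cap\{|Y_{t+1}-R_t|\le h\}\mid S_{t+1}\big)\le\Lambda h\quad\text{a.s., for all }h>0.
\]
Then $\E[H_p(\Delta_t(Z))\I_A]\le C\Lambda\,\E[H_p(Z)]$.
\end{enumerate}
Consequently,
\begin{align}\label{eq:step}
\|\Delta_t(Z)\|_2\le
\begin{cases}
C\sqrt{\Lambda}\,\|Z\|_2&\text{if $t$ is hidden with constant $\Lambda\ge1$},\\
C\big(\|Z\|_2^{2/3}+\|Z\|_2\big)&\text{in all cases.}
\end{cases}
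\end{align}
\end{lemma}

Definition \ref{def:hidden} plays the part of the concentrability conditions of \cite{MS} and \cite{YHX}. It compares the law of $S_{t+1}$ on a thin layer around the true quantile with the law of $S_{t+1}$ itself.

\begin{theorem}\label{thm:upper}
Assume the margin condition, and let $m$ be the number of exposed dates.
\begin{enumerate}
\item[(a)] Every candidate with $\eps(W)\le1$ satisfies $|W_0-V_0|\le C\,\eps(W)^{2/(2+m)}$.
\item[(b)] If $a\le1$, then $|\hV_0-V_0|\le C\,a^{(2/3)^m}$.
\item[(c)] If $a\le1$ and $\|\Pi_tf\|_\infty\le K\|f\|_\infty$ for all $t$ and all bounded $f\in\calX_t$, then $|\hV_0-V_0|\le C_K\,a^{2/(2+m)}$.
\end{enumerate}
\end{theorem}

\begin{remark}
The gap between (a) and (b) is caused by the regressions. A quantile enlarges a concentrated error but also spreads it out, which limits the harm that the next quantile can do. An orthogonal projection can concentrate the error again. The hypothesis of (c) rules this out. It holds with $K=1$ for regression on the indicators of a partition.
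\end{remark}

The bound in (b) carries over to sampled regression, by the stability argument of \cite{CDL}.

\begin{corollary}\label{cor:sample}
Assume the margin condition and $a\le1$. Let $\pi_t$ be the probability that the empirical Gram matrix of an orthonormal basis $\Phi_{t,1},\dots,\Phi_{t,N_t}$ of $\calB_t$ has an eigenvalue below $1/2$. For each $\beta\in(0,1)$ there is a constant $C_\beta$, independent of $M$, such that
\[
\P\Big(|\hV^{(M)}_0-V_0|>C_\beta\,a^{(2/3)^m}\Big)\le\beta+\sum_{t<T}\pi_t .
\]
For fixed spaces, $\pi_t\to0$ as $M\to\infty$. If $\sum_j\Phi_{t,j}^2\le K_t$ a.s., then $\pi_t\le N_te^{-M/(7K_t)}$.
\end{corollary}

\subsection{Lower bounds}

All our lower bounds start from the following observation, which needs no regularity.

\begin{lemma}\label{lem:lift}
Let $A\in\sigma(S_t)$ and $\lambda>0$. If $Z\in\calX_{t+1}$ is nonnegative and $Z\ge\lambda$ on $A\cap\{|Y_{t+1}-R_t|\le\lambda\}$, then $\Delta_t(Z)\ge(1-\alpha)\lambda\,\I_A$.
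\end{lemma}

For chains that mix in one step, Definition \ref{def:hidden} is exactly the condition for Lipschitz stability, and it has a simple meaning.

\begin{proposition}\label{prop:iff}
Assume the margin condition and let $t\le T-2$. Suppose that the law of $(S_t,S_{t+1})$ has a bounded density with respect to the product of its marginals, and that $Y_{t+1}$ has a bounded Lebesgue density. Then the following are equivalent:
\begin{enumerate}
\item[(i)] date $t$ is hidden;
\item[(ii)] $\|\Delta_t(Z)\|_2\le C\|Z\|_2$ for some $C$ and all $Z\in\calX_{t+1}$;
\item[(iii)] the capital requirement $R_t$ has a bounded Lebesgue density.
\end{enumerate}
\end{proposition}

The next theorem shows that parts (a) and (b) of Theorem \ref{thm:upper} are attained in every sufficiently regular model whose state retains its history for $m$ steps and whose later dates are hidden.

\begin{theorem}\label{thm:lower}
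Assume the margin condition and let $1\le m\le T-1$. Suppose that
\begin{enumerate}
\item[(i)] for $t<m$, $S_t$ is a function of $S_{t+1}$, and $Y_{t+1}$ has a conditional density given $S_t$ that is bounded by a constant;
\item[(ii)] the dates $m,\dots,T-2$ are hidden;
\item[(iii)] $V_m$ is not constant.
\end{enumerate}
Then there are $m$ exposed dates, the approximation exponent is $(2/3)^m$, and the residual exponent is $2/(2+m)$.
\end{theorem}

The spaces constructed in the proof contain $V_t$ for every $t\ne m$. Thus a single approximation error, made at time $m$, produces the full loss.

\subsection{Results without the margin condition}

The margin condition involves the unknown value process. Some conclusions survive without it if exceptional confidence levels are excluded. The idea of paying for a perturbation by a change of level is taken from \cite[Theorem 2]{Engsner}. We apply it to the whole recursion and use that the value is monotone in the level. Write $V_t(\alpha)$ for the solution of \eqref{eq:rec} at level $\alpha$.

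\begin{theorem}\label{thm:free}
For every Markov chain and cash flow $L_t\in\calX_t$ the following hold.
\begin{enumerate}
\item[(a)] Let $0<\delta<\min(\alpha,1-\alpha)$ and $K:=1+\delta^{-1/2}\max_t(1-\nu_t\alpha)$. Every candidate, with residuals computed at level $\alpha$, satisfies
\[
V_0(\alpha-\delta)-\sum_{t<T}K^t\eps_t(W)\le W_0\le V_0(\alpha+\delta)+\sum_{t<T}K^t\eps_t(W).
\]
\item[(b)] For Lebesgue-almost every $\alpha$ there is a constant $C$ such that $|W_0-V_0(\alpha)|\le C\eps(W)^{2/(T+1)}$ whenever $\eps(W)\le1$.
\item[(c)] For all but countably many $\alpha$, we have $\max_t\|\hV_t-V_t(\alpha)\|_2\to0$ as $a\to0$.
\end{enumerate}
\end{theorem}

\begin{remark}
For $\alpha=0.995$, $\eta_t=0.06$ and $\delta=0.001$ we get $K<3$. The one-step bound of \cite[Theorem 2]{Engsner}, which is stated in conditional $L^1$, would give $2/\delta=2000$. Part (c) removes the continuity hypothesis of \cite[Lemma 7]{Engsner} outside a countable set of levels. The exponent in (b) cannot be improved, by Theorem \ref{thm:ar} below with $k=T-1$.
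\end{remark}

\section{Exact exponents in Gaussian models}\label{sec:models}

In this section $\xi_1,\dots,\xi_T$ are independent standard normal vectors. The hypotheses below concern only the dynamics and the cash flow.

\begin{lemma}\label{lem:gauss}
If $S_{t+1}=F_t(S_t,\xi_{t+1})$ and $L_t=g_t(S_t)$, with all $F_t$ and $g_t$ Lipschitz, then $V_t$ is a Lipschitz function of $S_t$. The margin condition holds with $b$ depending only on $\alpha$, $T$ and the Lipschitz constants.
\end{lemma}

\subsection{Autoregressive models}

Let $X_{1-k},\dots,X_0\in\R^r$ be constant, let $\Sigma$ be invertible, and put
\[
X_{t+1}=\sum_{j=1}^kQ_jX_{t+1-j}+\Sigma\xi_{t+1},\qquad S_t=(X_{t-k+1},\dots,X_t).
\]
We call the autoregression \emph{positive} if each matrix $Q_j$ has nonnegative entries and no zero row. Let $\one=(1,\dots,1)$. We call $g:\R^r\to\R$ \emph{uniformly increasing} if it is nondecreasing in each coordinate and $g(x+\lambda\one)\ge g(x)+\ell\lambda$ for some $\ell>0$, all $x$ and all $\lambda\ge0$.

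\begin{theorem}\label{thm:ar}
Consider a positive autoregression of order $k$, and let $L_t=g_t(X_t)$ with each $g_t$ Lipschitz and uniformly increasing. Then $m=\min(k,T-1)$. For every $\alpha\in(0,1)$ the approximation exponent is $(2/3)^m$ and the residual exponent is $2/(2+m)$.
\end{theorem}

The exponents depend on the length of the memory, but not on the number $r$ of risk factors. For $k=1$ the only loss is at the initial date, whatever the horizon.

\subsection{Random walk models}

Without monotonicity, compounding can occur in a first-order model. In the scalar case of the next theorem, $R_t$ has a smooth minimum as a function of the state, so its density is unbounded at the minimal value. In higher dimensions the states near the minimum are too rare to have this effect.

\begin{theorem}\label{thm:walk}
Let $S_0=0$, $S_t=\xi_1+\dots+\xi_t\in\R^d$ and $L_t=|S_t|$, the Euclidean norm. For every $\alpha\in(0,1)$ the approximation exponent is
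\[
\frac23\quad\text{if }d\ge2,\qquad\qquad\frac23\Big(\frac56\Big)^{T-2}\quad\text{if }d=1.
\]
\end{theorem}

\subsection{Validation with polynomial basis functions}

The lower bounds so far fix the model and choose unfavourable bases. The residual bound is also attained when a standard basis is fixed and the cash flow varies.

\begin{proposition}\label{prop:poly}
Let the $\xi_t$ be scalar, with $\alpha$-quantile $z$, and let $S_t=(\xi_1,\dots,\xi_t,0,\dots,0)\in\R^T$. Put $L_t=\xi_t$ for $t<T$ and
\[
L_T=\xi_T+\zeta_h,\qquad \zeta_h:=\Big(2h-\max_{1\le t<T}|\xi_t-z|\Big)^+ .
\]
Let $\calB_t$ consist of the polynomials in $S_t$ up to a fixed degree. As $h\downarrow0$, the residual $\eps(\hV)$ has exact order $h^{(T+1)/2}$, and $V_0-\hV_0$ has exact order $h$.
\end{proposition}

These cash flows are Lipschitz uniformly in $h$, so they share one margin constant. For $T=6$, the horizon used in the experiments of \cite{Engsner}, the error has order $\eps(\hV)^{2/7}$.

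\section{Conclusion}\label{sec:conclusion}

Under the margin condition, Value-at-Risk lowers the order of accuracy of LSM only at exposed dates. In positive first-order Gaussian autoregressions with uniformly increasing Lipschitz cash flows, this happens once. Longer memory, or an extremum of the capital requirement in a scalar model, can make the worst-case exponent geometrically small. Projections that are uniformly bounded in the supremum norm replace $(2/3)^m$ by $2/(2+m)$, and the same exponent governs what a small out-of-sample residual guarantees.

The lower bounds are worst-case statements about exact projections, and a particular basis may do much better. We have not tracked the dependence of the constants in Theorem \ref{thm:upper} on $T$. Nor have we determined the exponents of the GARCH and life insurance models of \cite{Engsner}, although Theorem \ref{thm:free} applies to them.

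\section{Proofs}\label{sec:proofs}

We use the following elementary facts, valid for $p\ge2$:
\begin{align}
H_p(x+y)&\le2^p\big(H_p(x)+H_p(y)\big),\qquad H_{p+1}(x)=(|x|\wedge1)H_p(x),\label{eq:H1}\\
H_p(\E_t|Z|)&\le2^p\,\E_t[H_p(Z)],\label{eq:H2}\\
\E[X^2]&\le\E[H_p(X)]^{2/p}+\E[H_p(X)].\label{eq:H3}
\end{align}
For \eqref{eq:H2} and \eqref{eq:H3}, split the variable according to whether its absolute value exceeds $1$ and use Jensen's inequality.

\begin{proof}[Proof of Lemma \ref{lem:step}]
Write $Y=Y_{t+1}$, $R=R_t$ and $D=q_t(Y+Z)-R$. We claim that, for all $h>0$,
\begin{align}\label{eq:cross}
b\,(h\wedge1)\,\I\{|D|>2h\}\le\P_t\big(|Z|>h,\ |Y-R|\le|Z|\big).
\end{align}
If $D>2h$, then $\P_t(Y+Z\le R+2h)<\alpha$. By the margin condition, the event $\{Y\le R+h,\ Y+Z>R+2h\}$ then has conditional probability at least $b(h\wedge1)$. On this event $Z>h$, $Y-R<Z$ and $R-Y<Z$. If $D<-2h$, then $\P_t(Y+Z<R-2h)\ge\alpha$, so the event $\{Y>R-h,\ Y+Z<R-2h\}$ has conditional probability at least $b(h\wedge1)$. On this event $-Z>h$ and $|Y-R|<-Z$. This proves \eqref{eq:cross}.

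We integrate \eqref{eq:cross} as in the usual proof of Doob's $L^p$ inequality. For $s\ge2$ and $x>0$, direct calculation gives
\[
\int_0^x\frac{H_s'(h)}{h\wedge1}\,\mathrm{d}h\le\frac{2H_s(x)}{x\wedge1}.
\]
Multiplying \eqref{eq:cross} by $H_s'(h)/(h\wedge1)$ and integrating over $h$, we obtain, with $0/0:=0$,
\begin{align}\label{eq:int}
H_s(D/2)\le\frac2b\,\E_t\Big[\frac{H_s(Z)}{|Z|\wedge1}\,\I\{|Y-R|\le|Z|\}\Big].
\end{align}
For $s=p+1$ this gives $H_{p+1}(D/2)\le(2/b)\E_t[H_p(Z)]$.

In the situation of (ii), $Z$ is a function of $S_{t+1}$. Applying the hypothesis to all rational $h>|Z|$ therefore gives
\[
\P\big(A\cap\{|Y-R|\le|Z|\}\mid S_{t+1}\big)\le\Lambda(|Z|\wedge1).
\]
Take $s=p$ in \eqref{eq:int}, multiply by $\I_A$, take expectations and condition on $S_{t+1}$. The result is $\E[H_p(D/2)\I_A]\le(2\Lambda/b)\E[H_p(Z)]$.

The definition of $G_t$ gives $|\Delta_t(Z)|\le|D|+\E_t|Z|$. Hence (i) and (ii) follow from \eqref{eq:H1} and \eqref{eq:H2}. The first case of \eqref{eq:step} is (ii) with $p=2$ and $A=\Omega$. The second follows from (i) with $p=2$ and \eqref{eq:H3} with $p=3$.
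\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $m_t$ be the number of exposed dates in $\{t,\dots,T-2\}$, and put $p_t=2+m_t$. By Lemma \ref{lem:step}, for $t\le T-2$,
\begin{align}\label{eq:mod}
\E[H_{p_t}(\Delta_t(Z))]\le C\,\E[H_{p_{t+1}}(Z)].
\end{align}

(a) Let $w_t=W_t-V_t$. Then $\|w_t-\Delta_t(w_{t+1})\|_2=\eps_t(W)$ and $w_T=0$. Since $H_p(x)\le x^2$, backward induction with \eqref{eq:H1} and \eqref{eq:mod} gives $\E[H_{p_t}(w_t)]\le C\eps(W)^2$. As $w_0$ is constant, $\min(|w_0|^{2+m},w_0^2)\le C\eps(W)^2$, which proves (a).

(b) By \eqref{eq:err},
\begin{align}\label{eq:norm}
\|e_t\|_2\le a+\|\Delta_t(e_{t+1})\|_2,\qquad\|e_{T-1}\|_2\le a .
\end{align}
Backward induction with \eqref{eq:step} gives $\|e_t\|_2\le Ca^{(2/3)^{m_t}}$.

(c) By interpolation between $L^2$ and $L^\infty$, the norm of $\Pi_t$ on $L^p$ is bounded in terms of $K$ and $p$. Write $f=f'+f''$ with $f'=f\,\I\{|f|\le1\}$. Then
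\[
\E[H_p(\Pi_tf)]\le2^p\big(\|\Pi_tf'\|_p^p+\|\Pi_tf''\|_2^2\big)\le C_K\,\E[H_p(f)].
\]
Together with \eqref{eq:err} and \eqref{eq:mod}, this gives $\E[H_{p_t}(e_t)]\le C_Ka^2$. Conclude as in (a).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:sample}]
In this proof $\|\cdot\|_2$ is taken with the samples held fixed, and $\|\cdot\|_M$ is the empirical norm at date $t$. Let $w_t=\hV^{(M)}_t-V_t$ and $f=V_t-\Pi_tV_t+\Delta_t(w_{t+1})$. If the Gram matrix has no eigenvalue below $1/2$, then $\hV_t^{(M)}-\Pi_tV_t$ is the empirical projection of $f$, and
\[
\|\hV_t^{(M)}-\Pi_tV_t\|_2^2\le2\|\hV_t^{(M)}-\Pi_tV_t\|_M^2\le2\|f\|_M^2 .
\]
The function $f$ depends only on samples from later dates. By Markov's inequality, $\|f\|_M^2\le(T/\beta)\|f\|_2^2$ with probability at least $1-\beta/T$. Outside an event of probability at most $\beta+\sum_t\pi_t$, we therefore have for all $t$
\[
\|w_t\|_2\le a+\sqrt{2T/\beta}\,\big(a+\|\Delta_t(w_{t+1})\|_2\big),
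\]
and the induction for Theorem \ref{thm:upper}(b) applies.

The law of large numbers gives $\pi_t\to0$. The matrix Chernoff bound \cite[Theorem 1.1]{Tropp} states that an average of $M$ independent positive semidefinite $N\times N$ matrices, each with mean the identity and norm at most $K$, has an eigenvalue below $1/2$ with probability at most $N(2/e)^{M/(2K)}$. This gives the last assertion.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:lift}]
By monotonicity $\Delta_t(Z)\ge0$, so it suffices to work on $A$. Write $Y=Y_{t+1}$ and $R=R_t$. For $0<\delta\le\lambda$,
\[
\{Y+Z\le R+\lambda-\delta\}\subset\{Y\le R-\delta\},
\]
and the latter event has conditional probability less than $\alpha$. Hence $q_t(Y+Z)\ge R+\lambda$. Moreover,
\[
(Y+Z)\wedge(R+\lambda)\ge Y\wedge R+\lambda\,\I\{Y\ge R\},
\]
and $\P_t(Y\ge R)\ge1-\alpha$. It follows that
\[
\Delta_t(Z)\ge G_t(R+\lambda,Y+Z)-G_t(R,Y)\ge(1-\nu_t\alpha)\lambda\ge(1-\alpha)\lambda.\qedhere
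\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:iff}]
Lemma \ref{lem:step} shows that (i) implies (ii). Assume (ii), and apply Lemma \ref{lem:lift} with $\lambda=h$, $A=\{|R_t-x|\le h\}$ and $Z=h\,\I\{|Y_{t+1}-x|\le2h\}$. This gives
\[
(1-\alpha)^2\,\P(|R_t-x|\le h)\le C\,\P(|Y_{t+1}-x|\le2h)\le Ch
\]
for all $x$ and $h$, which is (iii). Finally, the conditional law of $S_t$ given $S_{t+1}$ is at most a constant times the law of $S_t$, and $Y_{t+1}$ is a function of $S_{t+1}$. Hence (iii) implies (i).
\end{proof}

The next lemma supplies the basis functions for the lower bounds. Part (i) creates a narrow peak in the error. Part (ii) turns a spread-out error into a new peak of comparable $L^2$ norm. In this lemma and its applications, limits are taken as $h\downarrow0$ with the given spaces fixed. The relations $\lesssim$, $\gtrsim$ and $\asymp$ hold for all sufficiently small $h$, with positive constants that do not depend on those spaces.

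\begin{lemma}\label{lem:peak}
Let $E\subset\calX_t$ be finite-dimensional, and let $B=B(h)\in\sigma(S_t)$ satisfy $0<\P(B)\to0$. In each case below, one function can be added to $E$ so that the projection $\Pi$ onto the enlarged space has the stated property.
\begin{enumerate}
\item[(i)] Suppose that $V_t\notin E$. Then $e=\Pi V_t-V_t$ satisfies $\|e-h\I_B\|_\infty=o(h)$ and $\|e\|_2\asymp h\sqrt{\P(B)}$.
\item[(ii)] Suppose that $V_t\in E$ and $\P(B)\asymp h$. Let $U,\psi\in\calX_t$ depend on $h$ and satisfy
\begin{gather*}
\psi\perp E,\qquad\|\psi\|_2\to1,\qquad\|\psi\|_\infty=o(h^{-1/2}),\\
\|U\|_\infty=o(h),\qquad\|U\|_2\lesssim h^{3/2}\lesssim\langle\psi,U\rangle .
\end{gather*}
Then $e=\Pi(V_t+U)-V_t$ satisfies $\|e-\lambda\I_B\|_\infty=o(h)$ for some $\lambda\asymp h$, and $\|e\|_2\lesssim h^{3/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:peak}]
Let $F,g\in\calX_t$ with $0\ne g\perp E$, and put $\mu=\langle F,g\rangle/\|g\|_2^2$. Then $g$ is orthogonal to $E+\R(F-\mu g)$. If we add $F-\mu g$ to $E$, it follows that
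\begin{align}\label{eq:add}
\Pi F=F-\mu g .
\end{align}

To choose $g$, let $f_1,\dots,f_N$ be a basis of $E+\R V_t$. Bounded functions are dense in $\calX_t$, so there are bounded $\chi_i\in\calX_t$ with $\langle\chi_i,f_j\rangle=\I\{i=j\}$. Define
\begin{align}\label{eq:u}
u_B:=\frac{\I_B}{\sqrt{\P(B)}},\qquad u_B^\circ:=u_B-\sum_i\langle u_B,f_i\rangle\chi_i .
\end{align}
Then $u_B^\circ\perp E+\R V_t$. Since $|\langle u_B,f_i\rangle|\le\|f_i\I_B\|_2\to0$, we also have $\|u_B^\circ-u_B\|_\infty\to0$.

(i) Choose a linear combination $\chi$ of the $\chi_i$ with $\chi\perp E$ and $\langle\chi,V_t\rangle=1$. Use \eqref{eq:add} with $F=V_t$ and $g=h\sqrt{\P(B)}\,\chi-u_B^\circ$. Then $\|g+u_B\|_\infty\to0$ and $\mu=(1+o(1))h\sqrt{\P(B)}$. Both claims follow from $e=-\mu g$.

(ii) Use \eqref{eq:add} with $F=V_t+U$ and $g=\psi-u_B^\circ$. We have
\begin{align*}
|\langle u_B^\circ,\psi\rangle|&\le\sqrt{\P(B)}\,\|\psi\|_\infty+o(1)=o(1),\\
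|\langle u_B^\circ,U\rangle|&\le\sqrt{\P(B)}\,\|U\|_\infty+o(1)\|U\|_2=o(h^{3/2}).
\end{align*}
Hence $\|g\|_2^2\to2$ and, since $g\perp V_t$, also $\mu\asymp h^{3/2}$. Now
\[
e=U-\mu g=\mu u_B+\big(U-\mu\psi+\mu(u_B^\circ-u_B)\big),
\]
and the bracket is uniformly $o(h)$. Take $\lambda=\mu/\sqrt{\P(B)}$. Finally $e=\Pi U$, so $\|e\|_2\le\|U\|_2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
The dates $t<m$ are exposed, as noted after Definition \ref{def:hidden}. The upper bounds therefore follow from Theorem \ref{thm:upper}. For $t<m$, the margin condition and the density bound give
\begin{align}\label{eq:layer}
2bh\le\P_t(|Y_{t+1}-R_t|\le h)\le Ch,\qquad 0<h\le1 .
\end{align}
For $1\le t\le m$, the variable $Y_t$ has a density, so $\sigma(S_t)$ is atomless.

Call approximation spaces $(E_t)$ a \emph{starting system} if $V_m\notin E_m$ and $V_t\in E_t$ for $t\ne m$. We show how to enlarge an arbitrary starting system, and then assemble an exhaustive sequence. For any enlargement, $e_t=0$ when $t>m$, and $a=\|e_m\|_2$.

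\emph{Step 1: the approximation exponent.} Put $h_m=h$ and $h_t=h_{t+1}^{2/3}$ for $1\le t<m$. By Lyapunov's theorem, the range of a finite-dimensional atomless vector measure is convex \cite[Theorem 5.5]{Rudin}. For $1\le t<m$ we can thus choose $A_t\in\sigma(S_t)$ with $\E[f\I_{A_t}]=\E[f]/2$ for all $f\in E_t$. Then $\P(A_t)=1/2$ and $\psi_t:=2\I_{A_t}-1\perp E_t$. Let $A_0=\Omega$ and
\[
B_{t+1}:=A_t\cap\{|Y_{t+1}-R_t|\le h_{t+1}\},\qquad t<m .
\]
By (i) and \eqref{eq:layer}, $B_{t+1}\in\sigma(S_{t+1})$ and $\P(B_{t+1})\asymp h_{t+1}$.

We enlarge $E_m,\dots,E_1$ in turn so that
\begin{align}\label{eq:ind}
\|e_t-\lambda_t\I_{B_t}\|_\infty=o(h_t),\qquad\lambda_t\asymp h_t,\qquad\|e_t\|_2\lesssim h_t^{3/2}.
\end{align}
For $t=m$ this is Lemma \ref{lem:peak}(i), which also gives $a\asymp h^{3/2}$. Suppose that \eqref{eq:ind} holds at $t+1$, and let $U=\Delta_t(e_{t+1})$. By \eqref{eq:sup}, $U$ differs uniformly by $o(h_{t+1})$ from $\Delta_t(\lambda_{t+1}\I_{B_{t+1}})$. The latter function vanishes off $A_t$. On $A_t$ it lies between $(1-\alpha)(\lambda_{t+1}\wedge h_{t+1})$ and $\lambda_{t+1}$, by Lemma \ref{lem:lift} and \eqref{eq:sup}. For $t\ge1$ it follows that
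\[
\|U\|_2\le\|U\|_\infty\lesssim h_{t+1}=h_t^{3/2}\lesssim\langle\psi_t,U\rangle .
\]
Lemma \ref{lem:peak}(ii), with $h_t$ in place of $h$, gives \eqref{eq:ind} at $t$. For $t=0$ the projection is the identity, so
\[
e_0=U\gtrsim h_1=h^{(2/3)^{m-1}}\asymp a^{(2/3)^m}.
\]

\emph{Step 2: the residual exponent.} Let $J_0=\Omega$ and
\[
J_t:=\bigcap_{s<t}\{|Y_{s+1}-R_s|\le h\},\qquad 1\le t\le m.
\]
By (i), $J_t\in\sigma(S_t)$. By \eqref{eq:layer} and the Markov property, $\P(J_m)\asymp h^m$. Lemma \ref{lem:lift} gives $\Delta_t(\lambda\I_{J_{t+1}})\ge(1-\alpha)\lambda\I_{J_t}$ for $0<\lambda\le h$. By monotonicity,
\begin{align}\label{eq:tube}
\Delta_0\circ\dots\circ\Delta_{m-1}(h\I_{J_m})\ge(1-\alpha)^mh .
\end{align}
Enlarge $E_m$ by Lemma \ref{lem:peak}(i) with $B=J_m$. For $t=m-1,\dots,1$, add $\phi_t(L_{t+1}+\hV_{t+1})$ to $E_t$. All residuals except the one at time $m$ then vanish, so $\eps(\hV)=\|e_m\|_2\asymp h^{1+m/2}$. Also $e_0=\Delta_0\circ\dots\circ\Delta_{m-1}(e_m)$. By \eqref{eq:sup} and \eqref{eq:tube},
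\[
e_0\ge(1-\alpha)^mh-o(h)\gtrsim\eps(\hV)^{2/(2+m)}.
\]

\emph{Step 3: exhaustive sequences.} Begin with $E_m=\R$ and $E_t=\operatorname{span}\{1,V_t\}$ for $t\ne m$. This is a starting system by (iii). In each $\calX_t$, fix a dense sequence in which every term is repeated infinitely often.

At stage $j$, add to each $E_t$ a function within distance $1/j$ of the $j$th term. At time $m$, choose this function outside $E_m+\R V_m$, which is possible because $\calX_m$ is infinite-dimensional. The spaces still form a starting system. Now apply Step 1 with a sufficiently small $h\le1/j$, and record the resulting spaces. Since $a>0$, they again form a starting system, and we continue from them.

The recorded sequence is exhaustive. The constants in Step 1 do not depend on the starting system, so Definition \ref{def:exp}(ii) holds. Using Step 2 in place of Step 1 gives the sequence for the residual exponent.
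\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:free}]
Let $\beta\in\{\alpha-\delta,\alpha\}$ and $X,Z\in\calX_{t+1}$. Put $r=q_{t,\beta+\delta}(X)$ and $s=(\E_t[Z^2]/\delta)^{1/2}$. Since $\P_t(Z>s)\le\delta$, we have $q_{t,\beta}(X+Z)\le r+s$. The difference $(X+Z)\wedge(r+s)-X\wedge r$ is at most $|Z|$ on $\{X\le r\}$. On the complement, which has conditional probability at most $1-\alpha$, it is at most $s$. Therefore
\begin{align}\label{eq:shift}
\phi_{t,\beta}(X+Z)-\phi_{t,\beta+\delta}(X)\le(1-\nu_t\alpha)s+\E_t|Z|\le K\,\E_t[Z^2]^{1/2}.
\end{align}

(a) Let $D_t=(W_t-V_t(\alpha+\delta))^+$. Use monotonicity and \eqref{eq:shift} with $\beta=\alpha$, $X=L_{t+1}+V_{t+1}(\alpha+\delta)$ and $Z=D_{t+1}$. This gives $\|D_t\|_2\le\eps_t(W)+K\|D_{t+1}\|_2$, and iteration gives the upper bound. For the lower bound take $D_t=(V_t(\alpha-\delta)-W_t)^+$, $\beta=\alpha-\delta$ and $X=L_{t+1}+W_{t+1}$.

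(b) Since $\phi_{t,\alpha}(X)$ is nondecreasing in both $\alpha$ and $X$, each $V_t(\alpha)$ is nondecreasing in $\alpha$. Hence $V_0(\cdot)$ is differentiable almost everywhere. At a point of differentiability, $|V_0(\alpha\pm\delta)-V_0(\alpha)|\le C\delta$ for $\delta\le\delta_0$, with some $\delta_0<\min(\alpha,1-\alpha)$. By (a),
\[
|W_0-V_0(\alpha)|\le C\delta+C\delta^{-(T-1)/2}\eps(W).
\]
If $\eps(W)=0$, then $W=V$. Otherwise take $\delta=\delta_0\,\eps(W)^{2/(T+1)}$.

(c) Outside a countable set, $\alpha$ is a continuity point of all the monotone functions $\E[V_t(\cdot)]$. At such a level, the nonnegative variables $O_t(\delta):=V_t(\alpha+\delta)-V_t(\alpha-\delta)$ decrease as $\delta\downarrow0$, and their means tend to zero. By dominated convergence, $\|O_t(\delta)\|_2\to0$. By \eqref{eq:shift} and monotonicity,
\[
V_t(\alpha-\delta)-K\,\E_t[Z^2]^{1/2}\le\phi_{t,\alpha}(Y_{t+1}+Z)\le V_t(\alpha+\delta)+K\,\E_t[Z^2]^{1/2}.
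\]
Hence $\|\Delta_t(Z)\|_2\le\|O_t(\delta)\|_2+K\|Z\|_2$. Letting first $\|Z\|_2$ and then $\delta$ tend to zero shows that $\Delta_t$ is continuous at $0$. The claim follows from \eqref{eq:norm}, which does not use the margin condition.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:gauss}]
Suppose that $Y_{t+1}=y(S_{t+1})$ with $y$ Lipschitz. Changing the state from $s$ to $s'$ changes $y(F_t(s,\xi_{t+1}))$ by at most $C|s-s'|$. Since $\phi_t$ is monotone and commutes with constants, the value changes by at most the same amount. The first claim follows by backward induction.

Given $S_t$, the variable $Y_{t+1}$ is thus a $K$-Lipschitz function of $\xi_{t+1}$, for a constant $K>0$. Let $\mathsf N$ be the standard normal distribution function. The Gaussian isoperimetric inequality \cite{Borell} gives, for all $x$ and all $h>0$,
\[
\P_t(Y_{t+1}\le x+h)\ge\mathsf N\big(\mathsf N^{-1}(\P_t(Y_{t+1}\le x))+h/K\big).
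\]
Taking $x=R_t$ gives $\P_t(Y_{t+1}\le R_t+h)\ge\mathsf N(\mathsf N^{-1}(\alpha)+h/K)$. Taking $x=R_t-h$, with increments increasing to $h$, gives $\P_t(Y_{t+1}\le R_t-h)\le\mathsf N(\mathsf N^{-1}(\alpha)-h/K)$. These two bounds imply the margin condition.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ar}]
We verify the hypotheses of Theorem \ref{thm:lower} with $m=\min(k,T-1)$. The margin condition holds by Lemma \ref{lem:gauss}.

We need the following fact. Let $X$ be Gaussian with invertible covariance $\Gamma$, and suppose that $f(x+\lambda\one)\ge f(x)+c\lambda$ for all $x$ and all $\lambda\ge0$. Then $f(X)$ has a density bounded in terms of $\Gamma$ and $c$. Indeed, $X=X'+\tau\one$, where $\tau$ is normal with variance $1/(\one^{\mathrm T}\Gamma^{-1}\one)$ and independent of $X'$. Given $X'$, the variable $f(X)$ lies in a prescribed interval of length $h$ only if $\tau$ lies in an interval of length $h/c$.

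By backward induction, $V_t$ is nondecreasing in each coordinate of $S_t$. Hence adding $\lambda\one$ to $X_{t+1}$ raises $Y_{t+1}$ by at least $c\lambda$, and $Y_{t+1}$ has a bounded conditional density given $S_t$.

Next, add $\lambda\one$ to any one of the $k$ blocks of $S_t$ and keep $\xi_{t+1}$ fixed. By positivity, every coordinate of $X_{t+1}$ rises by at least $c\lambda$. Therefore $Y_{t+1}$ rises by at least $c\lambda$, and so do $R_t$ and $V_t$ as functions of the state. Applying the fact to the block $X_m$, given the earlier blocks, shows that $V_m$ is not constant.

For $t<k$, the block $X_{t-k+1}$ that is dropped in passing from $S_t$ to $S_{t+1}$ is constant, so $S_t$ is a function of $S_{t+1}$. For $t\ge k$, the conditional law of this block given $S_{t+1}$ is Gaussian with a nonrandom invertible covariance, because $(X_1,\dots,X_{t+1})$ is nondegenerate. The other blocks of $S_t$ are part of $S_{t+1}$. By the fact, $R_t$ has a uniformly bounded conditional density given $S_{t+1}$. Since $Y_{t+1}$ is a function of $S_{t+1}$, date $t$ is hidden.
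\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:walk}]
The margin condition holds by Lemma \ref{lem:gauss}. For $u\ge0$ and $r>0$ let
\[
F(u,r)=\P\big(|(u,0,\dots,0)+\xi_1|\le r\big),
\]
and define $\rho(u)>0$ by $F(u,\rho(u))=\alpha$. The divergence theorem gives
\[
-\frac{\partial_uF(u,r)}{\partial_rF(u,r)}=\kappa(ur),\qquad
\kappa(x):=\frac{\int\omega_1e^{x\omega_1}\,\mathrm{d}\omega}{\int e^{x\omega_1}\,\mathrm{d}\omega},
\]
where the integrals are over the unit sphere. For $d=1$ this is $\kappa=\tanh$. We have $\kappa(0)=0$ and $\kappa\le1$. Also $0<\kappa'\le1$, since $\kappa'$ is the variance of $\omega_1$ under the tilted measure. Hence $F$ is nonincreasing in $u$, and
\begin{align}\label{eq:rho}
c(u\wedge1)\le\rho'(u)=\kappa(u\rho(u))\le C(u\wedge1).
\end{align}

By rotation invariance, the monotonicity of $F$ and backward induction, $V_t=v_t(|S_t|)$ with $v_t$ nonnegative, nondecreasing and continuous. Thus $Y_{t+1}=y(|S_{t+1}|)$ and $R_t=y(\rho(|S_t|))$, where $y(u)=u+v_{t+1}(u)$. Since $y$ expands distances,
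\begin{align}\label{eq:expand}
|Y_{t+1}-R_t|\ge\big||S_{t+1}|-\rho(|S_t|)\big| ,
\end{align}
and $Y_1$ has a bounded density. From $Y_{t+1}\ge|S_t|-|\xi_{t+1}|$ we get $V_t\ge|S_t|-C$, so $V_t$ is not constant for $1\le t<T$.

Let $1\le t\le T-2$. Given $S_{t+1}$, the vector $S_t$ is normal with covariance $t/(t+1)$ times the identity. A sphere of radius $u$ meets each unit cube in area at most $C(u\wedge1)^{d-1}$. Summing over the cubes of a lattice shows that the conditional density of $|S_t|$ at $u$ is at most $C(u\wedge1)^{d-1}$, uniformly in the mean. By \eqref{eq:rho}, the conditional density of $\rho(|S_t|)$ at the point $\rho(u)$ is at most
\begin{align}\label{eq:dens}
C(u\wedge1)^{d-2}.
\end{align}
If $d\ge2$, then \eqref{eq:expand} and \eqref{eq:dens} show that $t$ is hidden, and Theorem \ref{thm:lower} applies with $m=1$.

\emph{Upper bound for $d=1$.} Let $1\le t\le T-2$ and $0<\delta\le1$. By \eqref{eq:expand} and \eqref{eq:dens}, Lemma \ref{lem:step}(ii) applies with $A=\{|S_t|>\delta\}$ and $\Lambda=C/\delta$. The density of the law $N(s,1)$ with respect to $N(0,t+1)$ is at most $\sqrt{t+1}\,e^{s^2/(2t)}$. Hence $\E_t[Z^2]\le C\|Z\|_2^2$ on the complement of $A$, which has probability at most $\delta$. Using Lemma \ref{lem:step}(i) there, we obtain
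\[
\|\Delta_t(Z)\|_2^2\le C\delta^{-1}\|Z\|_2^2+C\delta\big(\|Z\|_2^{4/3}+\|Z\|_2^2\big).
\]
For $Z\ne0$, the choice $\delta=\|Z\|_2^{1/3}\wedge1$ gives
\begin{align}\label{eq:56}
\|\Delta_t(Z)\|_2\le C\big(\|Z\|_2^{5/6}+\|Z\|_2\big).
\end{align}
Insert \eqref{eq:56} into \eqref{eq:norm} at the dates $1,\dots,T-2$, and use \eqref{eq:step} at date $0$. This proves the upper bound.

\emph{Lower bound for $d=1$.} Take a starting system as in the proof of Theorem \ref{thm:lower}, with $T-1$ in place of $m$. Put $h_{T-1}=h$ and $h_t=h_{t+1}^{5/6}$ for $1\le t\le T-2$, and define
\[
B_t:=\big\{\big||S_t|-\rho(0)\big|\le2h_t\big\},\qquad A_t:=\{\rho(|S_t|)\le\rho(0)+h_{t+1}\}.
\]
Then $\P(B_t)\asymp h_t$ and $A_0=\Omega$. By \eqref{eq:rho}, $\P(A_t)\asymp h_{t+1}^{1/2}$ for $t\ge1$. By \eqref{eq:expand},
\begin{align}\label{eq:incl}
A_t\cap\{|Y_{t+1}-R_t|\le h_{t+1}\}\subset B_{t+1}.
\end{align}

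We again establish \eqref{eq:ind}. At $T-1$ it follows from Lemma \ref{lem:peak}(i), with $a\asymp h^{3/2}$. Suppose that it holds at $t+1$, and let $U=\Delta_t(e_{t+1})$. By \eqref{eq:sup}, \eqref{eq:incl} and Lemma \ref{lem:lift}, we have $\|U\|_\infty\lesssim h_{t+1}$, and $U\gtrsim h_{t+1}$ on $A_t$.

If $t\ge1$, then $\|U\|_\infty=o(h_t)$, and \eqref{eq:56} gives $\|U\|_2\lesssim h_{t+1}^{5/4}=h_t^{3/2}$. Let $\psi=u_{A_t}^\circ$, defined as in \eqref{eq:u} for the space $E_t$. Then $\psi\perp E_t$, $\|\psi\|_2\to1$ and $\|\psi\|_\infty\lesssim h_{t+1}^{-1/4}=o(h_t^{-1/2})$. Moreover,
\[
\langle\psi,U\rangle\ge c\,h_{t+1}\sqrt{\P(A_t)}-o(1)\|U\|_2\gtrsim h_t^{3/2}.
\]
Lemma \ref{lem:peak}(ii) now gives \eqref{eq:ind} at $t$. At $t=0$ we obtain
\[
e_0=U\gtrsim h_1=h^{(5/6)^{T-2}}\asymp a^{(2/3)(5/6)^{T-2}}.
\]
Step 3 of the proof of Theorem \ref{thm:lower} turns this into an exhaustive sequence.
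\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:poly}]
Let the superscript $0$ refer to the model without $\zeta_h$. It satisfies the margin condition, its values $V_t^0$ are constants, and $Y^0_{t+1}-R_t^0=\xi_{t+1}-z$. Since $\zeta_h\in\calX_{T-1}$,
\[
V_0-V_0^0=\Delta_0^0\circ\dots\circ\Delta^0_{T-2}(\zeta_h).
\]
We have $h\I_J\le\zeta_h\le2h$, where $J=\{\max_{t<T}|\xi_t-z|\le h\}$. By \eqref{eq:tube} and \eqref{eq:sup}, $(1-\alpha)^{T-1}h\le V_0-V_0^0\le2h$.

Let $f_t=\hV_t-V_t^0\in\calB_t$. Then $f_{T-1}=\Pi_{T-1}\zeta_h$, and $f_t=\Pi_t\Delta_t^0(f_{t+1})$ for $t\le T-2$. In the rest of the proof, constants may depend on the degree. Since $\E[\zeta_h]=O(h^T)$ and polynomials are locally bounded, $\|f_{T-1}\|_2=O(h^T)$.

Fix $p\ge2$. By Lemma \ref{lem:step}(i), \eqref{eq:H3} and the equivalence of the $L^p$ and $L^2$ norms on $\calB_{t+1}$,
\[
\|\Delta_t^0(f)\|_2\le C\|f\|_2^{p/(p+1)}\qquad\text{for }f\in\calB_{t+1},\ \|f\|_2\le1 .
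\]
Choose $p$ so large that $T(p/(p+1))^{T-1}>(T+1)/2$. Then all $\|f_t\|_2$, and all residuals at times $t\le T-2$, are $o(h^{(T+1)/2})$. The residual at time $T-1$ is $\|\zeta_h-f_{T-1}\|_2$, which has exact order $h^{(T+1)/2}$. Finally $\hV_0-V_0^0=f_0=o(h)$, so $V_0-\hV_0$ has exact order $h$.
\end{proof}

\end{document}
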